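# An averaging formula for Chatterjee's coefficient over the codings of a nominal variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee's coefficient can be applied to a nominal response with $k\ge2$ categories only after an integer coding has been chosen, and the $k!$ codings may disagree. Kim, Moon and Jung (2026) proposed a label-invariant coefficient $\xi'$ as an alternative. We show that $\xi'$ is a weighted average of the $k!$ coded values, with explicit positive weights that depend only on the class probabilities. The identity holds for every joint distribution and, after centering their estimator, for every sample with at least two observed classes.

Equal weighting of the classes is essentially forced. If the largest class probability $p_*$ is at most $1/4$, a class-weighted variant that always lies between the extreme codings must have weights with coefficient of variation $O(\sqrt{p_*})$. If $p_*\le2/3$, the range over codings is determined, up to absolute constants, by the dichotomies of the response.

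Under independence, if $n\ge120$ and no class count $N_j$ exceeds $n/20$, the largest coded sample coefficient has conditional mean of exact order $n^{-1}\sum_j\sqrt{N_j}$. For equiprobable classes with $k\to\infty$ and $k/n\to0$, it equals $(c_*+o_p(1))\sqrt{k/n}$, where $c_*>0$ is a limit of spin-glass ground-state energies.

## 1. Introduction

The rank correlation $\xi_n$ of Chatterjee (2021), whose population version $\xi$ goes back to Dette, Siburg and Stoimenov (2013), measures how well a response $Y$ is determined by a predictor $X$. When $Y$ is nominal, its categories must first be coded as integers, and this choice matters. Hörmann and Strenger-Galvis (2025, Proposition 1) showed that two codings can give population values that differ by almost 1.

Several label-invariant alternatives are available. Hörmann and Strenger-Galvis (2025) apply Cramér's $V$ to two conditionally independent copies of the response. Wermuth (2025) maximizes Goodman and Kruskal's $\gamma$ over all codings. Kim, Moon and Jung (2026), hereafter KMJ, study the relative reduction in Gini impurity, $\xi'$, together with an estimator $\xi_n'$ based on runs. The population coefficient is Goodman and Kruskal's (1954) $\tau$ with a real-valued predictor, and it is the discrete-kernel case of the measure of Huang and Sen (2022).

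KMJ prove that $\xi'=\xi$ for a binary response. For more categories they present $\xi'$ as a different coefficient and compare the two through examples. In each of the following comparisons from their paper, the invariant estimate falls between the coded values.

| Data | Smallest reported $\xi_n$ | $\xi_n'$ | Largest reported $\xi_n$ |
|---|---|---|---|
| Introductory example | 0.788 | 0.903 | 0.971 |
| Block design | 0.05 | 0.16 | 0.31 |
| Breast cancer residuals | 0.288 | 0.446 | 0.664 |

We ask whether this must happen, and how far the codings can scatter around the invariant value. For equiprobable classes, symmetry answers the first question. In general it does not, because Chatterjee's coefficient measures the distance between two categories by the probability mass between them.

We construct a random coding under which all pairs of categories are at the same expected distance, whatever their probabilities. It follows that $\xi'$ is always an average of Chatterjee's coefficients. The same identity holds in the sample, where it produces exactly the finite-sample centering that KMJ use in their test. The prevalence-weighted coefficient that they also consider does not have this property. We then determine the order of the scatter, both for arbitrary dependence without a dominant class and under independence with many small classes. To our knowledge, these questions have not been studied before.

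The random coding uses the optimal search strategy of Lidbetter (2013) for two objects hidden in boxes with unequal costs. We combine it with a left-or-right placement rule that turns search costs into distances. The convex hull of such distance arrays was studied by Amaral and Letchford (2013) in facility layout. Our limit theorem follows the approach of Dembo, Montanari and Sen (2017) to extremal cuts of random graphs.

Section 2 gives the averaging formula, its converse and the bounds on the range. Section 3 treats the extreme codings under independence. Section 4 discusses extensions and open points, and the Appendix contains the proofs.

## 2. The label-invariant coefficient as an average

### 2.1. Definition

Let $X$ be real-valued and let $Y$ take values in $[k]=\{1,\dots,k\}$, with $k\ge2$ and $p_j=P(Y=j)>0$. Write $g_j(X)=P(Y=j\mid X)$ and
$$
B=\sum_jp_j^2,\qquad \rho=\sum_jp_j^3,\qquad p_*=\max_jp_j,\qquad p(S)=\sum_{j\in S}p_j .
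$$
For positive class weights $w=(w_j)$, define
$$
\xi^w=\frac{\sum_jw_j\operatorname{Var}g_j(X)}{\sum_jw_jp_j(1-p_j)} .
$$
The coefficient $\xi'$ of KMJ has $w_j=1$, and their prevalence-weighted coefficient $\xi''$ has $w_j=p_j$.

A *coding* is a permutation $\pi$ of $[k]$. With $U_c=\{j:\pi(j)\ge\pi(c)\}$, Chatterjee's coefficient of the coded response is
$$
\xi^\pi=\xi(X,\pi(Y))=\frac{\sum_cp_c\operatorname{Var}P(Y\in U_c\mid X)}{\sum_cp_c\,p(U_c)\{1-p(U_c)\}} .
$$
For a nonempty proper subset $S\subset[k]$, let $\xi^S=\xi(X,\mathbf 1_S(Y))$.

These coefficients have a common form. For $a\ne b$, put
$$
m_{ab}=2E[g_a(X)g_b(X)],\qquad m^0_{ab}=2p_ap_b .
$$
For a symmetric array $d$ on pairs of distinct classes, let
$$
\langle m,d\rangle=\sum_{a<b}m_{ab}\,d(a,b),\qquad
\Xi(d)=1-\frac{\langle m,d\rangle}{\langle m^0,d\rangle}.
$$
Let $\delta_S(a,b)=|\mathbf 1_S(a)-\mathbf 1_S(b)|$. Since $\langle m,\delta_S\rangle=2E\operatorname{Var}(\mathbf 1_S(Y)\mid X)$, we have
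$$
\xi'=\Xi(\mathbf 1),\qquad \xi^w=\Xi(d_w),\qquad \xi^S=\Xi(\delta_S),\qquad \xi^\pi=\Xi(d_\pi), \tag{1}
$$
where $d_w(a,b)=w_a+w_b$ and $d_\pi=\sum_cp_c\delta_{U_c}$. Write $Z_\pi=\langle m^0,d_\pi\rangle$.

For an i.i.d. sample of size $n$, let $Y_{(1)},\dots,Y_{(n)}$ be the labels sorted by $X$. Ties are broken at random, once for all codings. Unobserved classes are discarded, and we assume that at least two remain. Let $N_j$ be the class counts and $\hat p_j=N_j/n$. Let $C_{ab}$ be the number of $i<n$ with $\{Y_{(i)},Y_{(i+1)}\}=\{a,b\}$. The estimator of KMJ is
$$
\xi_n'=1-\frac{\sum_{a<b}C_{ab}}{(n-1)(1-\sum_j\hat p_j^2)} .
$$

The *sample version* of (1) replaces $p$ by $\hat p$ everywhere and $m_{ab}$ by $C_{ab}/n$. In Chatterjee's tie-adjusted formula
$$
\xi_n=1-\frac{n\sum_i|r_{i+1}-r_i|}{2\sum_il_i(n-l_i)},
$$
the numerator is $n^3\langle m,d_\pi\rangle$ and the denominator is $n^3Z_\pi$. Thus $\Xi(d_\pi)$ is exactly the coded sample coefficient $\xi_n^\pi$, while $\Xi(\mathbf 1)$ becomes
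$$
\tilde\xi_n'=\frac{n-1}{n}\Bigl(\xi_n'+\frac1{n-1}\Bigr).
$$
The expression in parentheses is the centered statistic in the Wald test of KMJ.

### 2.2. Basic properties

Define a random coding $\Pi$ by building a row of classes from the inside out.

1. Draw an ordered pair $(i,j)$ of distinct classes with probability $p_ip_j/(1-B)$, and place $i$ immediately to the left of $j$.
2. Take the other classes in uniformly random order, and attach each to the left or right end of the row by a fair coin toss.

The classes are then numbered from left to right.

**Lemma 2.1 (Equal expected distances).** *For all $a\ne b$,*
$$
E\,d_\Pi(a,b)=\frac{1-\rho}{3(1-B)} .
$$

**Theorem 2.2 (Averaging formula).** *The weights*
$$
\omega_\pi(p)=\frac{3Z_\pi}{(1-\rho)(1-B)\,2^{k-2}(k-2)!}\sum_{i=1}^{k-1}\binom{k-2}{i-1}p_{\pi^{-1}(i)}\,p_{\pi^{-1}(i+1)}
$$
*are positive and sum to one. For every joint distribution and every sample as in Section 2.1,*
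$$
\xi'=\sum_\pi\omega_\pi(p)\,\xi^\pi,\qquad
\tilde\xi_n'=\sum_\pi\omega_\pi(\hat p)\,\xi_n^\pi .
$$
*In particular, $\min_\pi\xi^\pi\le\xi'\le\max_\pi\xi^\pi$, and both inequalities are strict unless all codings agree. The same holds for $\tilde\xi_n'$ and the $\xi_n^\pi$.*

Both results are proved in Appendix A.1. The weights depend only on the marginal distribution of $Y$, and they equal $1/k!$ for equiprobable classes.

**Remark 1.** The functional $\Xi(d)$ is Cohen's (1968) weighted kappa between two conditionally independent copies of $Y$. Averaging identities that merge categories are known for kappa (Vanbelle and Albert, 2009; Warrens, 2011). Here the average is over orderings, and the distances depend on the marginal distribution. A uniformly random coding has expected distance $(2+p_a+p_b)/6$, so it leads to $\xi^w$ with $w_j=1+p_j$ rather than to $\xi'$.

### 2.3. Connections to other measures

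#### 2.3.1. Connection to weighted aggregation

KMJ prefer $\xi'$ to $\xi''$ because of its behavior for rare classes. The averaging formula supplies a structural reason. Call $w$ *internal for $p$* if
$$
\min_\pi\xi^\pi\le\xi^w\le\max_\pi\xi^\pi
$$
for every joint distribution in which $Y$ has marginal $p$. Constant weights are always internal, and with many small classes they are essentially the only ones.

**Theorem 2.3 (Internal weights).**

1. *The weights $w$ are internal for $p$ if and only if $d_w$ is a nonnegative linear combination of the $d_\pi$.*
2. *If $w$ is internal for $p$ and $p_*\le1/4$, then $\sqrt{\operatorname{Var}(w_Y)}\le48\sqrt{p_*}\,E(w_Y)$.*
3. *The weights $w_j=p_j^\gamma$ are internal for all $k$ and $p$ if and only if $\gamma=0$.*

Appendix A.2 contains the proof. The order $\sqrt{p_*}$ cannot be improved. For equiprobable classes, put class 1 first and order the others uniformly at random. The expected distance is $1/2$ for pairs containing class 1 and $1/3$ for other pairs. Hence $w=(2,1,\dots,1)$ is internal, with coefficient of variation $\sqrt{k-1}/(k+1)$.

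**Example 1 (Prevalence weighting below every coding).** Let $X$ be uniform on $[\ell]$. Given $X=x$, let $Y$ equal $x$ or $\ell+1$ with probability $1/2$ each. Then
$$
\xi'=\frac{\ell-1}{3\ell-1},\qquad \xi''=\frac{\ell-1}{\ell^2+2\ell-1}.
$$
Under any coding, the $\ell$ small classes contribute $(\ell^2-1)/(48\ell^2)$ to the numerator of $\xi^\pi$, and the denominator is at most $1/4$. Thus $\xi^\pi\ge(\ell^2-1)/(12\ell^2)>\xi''$ for all $\pi$ when $\ell\ge9$. As $\ell\to\infty$, this lower bound tends to $1/12$, while $\xi''\to0$.

#### 2.3.2. Connection to binary coefficients

We next bound the scatter of the codings around their average. Let
$$
\Delta=\max_\pi\xi^\pi-\min_\pi\xi^\pi,\qquad
D=\max_Sp(S)\{1-p(S)\}\,|\xi^S-\xi'| .
$$

**Theorem 2.4 (Range over codings).** *If $p_*\le2/3$, then*
$$
\frac{D}{36}\le\Delta\le729\,D .
$$
*The sample version, with $\tilde\xi_n'$ in place of $\xi'$, holds whenever $\max_j\hat p_j\le2/3$.*

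Appendix A.3 contains the proof. The constants do not depend on $k$. Thus coding matters precisely when some dichotomy of substantial probability is appreciably easier or harder to predict than $\xi'$ indicates. A restriction on $p_*$ is necessary: in the example of Hörmann and Strenger-Galvis (2025), one class dominates, $\Delta\to1$ and $D\to0$.

**Example 2 (No range).** In the block design of KMJ with signal strength $\theta$, we have $m=(1-\theta^2)m^0$. Every coding therefore has population value $\theta^2$. The spread from 0.05 to 0.31 in their relabeling experiment is entirely sampling variation.

**Example 3 (Almost full range).** Split $k=\ell^2$ equiprobable classes into $\ell$ groups of size $\ell$, and let $X$ be the group of $Y$. Then $\xi'=1/(\ell+1)$. Coding each group consecutively gives $\xi^\pi=1-\ell/(\ell^2+1)$, whereas interleaving the groups gives $\xi^\pi=1/(\ell^2+1)$.

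## 3. Asymptotic properties of the extreme codings

Example 2 shows that the sample range can be wide when the population range is zero. We quantify this effect under independence.

### 3.1. Order of magnitude under independence

Given the class counts $N=(N_j)$, the sorted labels form a uniformly random arrangement. Set
$$
R_n=\frac1n\sum_j\sqrt{N_j}.
$$

**Theorem 3.1 (Spurious correlation by recoding).** *There is an absolute constant $c>0$ with the following property. If $X\perp Y$, $n\ge120$ and $\max_jN_j\le n/20$, then*
$$
cR_n\le E\bigl[\max_\pi\xi_n^\pi\,\big|\,N\bigr]\le E\bigl[\max_\pi|\xi_n^\pi|\,\big|\,N\bigr]\le40R_n .
$$
*The lower bound also holds for $-\min_\pi\xi_n^\pi$. Each fixed $\xi_n^\pi$, as well as $\tilde\xi_n'$, has conditional mean zero. These statistics and the two extremes all have conditional variance at most $256/n$.*

The lower bound needs no exhaustive search. It is obtained by replacing the coin tosses in the left-or-right construction with greedy choices.

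**Corollary 3.2.** *Let $X\perp Y$, and condition on a sequence of class counts with $\max_jN_j/n\to0$. For every fixed $\alpha\in(0,1)$, with probability tending to one, some coding makes the one-sided level-$\alpha$ permutation test based on $\xi_n^\pi$ reject. Moreover, $\max_\pi|\xi_n^\pi|\to0$ in probability if and only if $k/n\to0$, where $k$ is the number of observed classes.*

Both results are proved in Appendix A.4.

### 3.2. The limit for equiprobable classes

For integers $q\ge2$ and $r\ge1$, let $\Sigma_r$ be the set of chains $\sigma=(S_1\subset\dots\subset S_{q-1})$ of subsets of $[qr]$ with $|S_l|=lr$. With independent standard normal variables $J_{ab}$, define
$$
H_r(\sigma)=\frac1{q\sqrt{qr}}\sum_{l=1}^{q-1}\sum_{a,b=1}^{qr}J_{ab}\Bigl(\mathbf 1_{S_l}(a)-\frac lq\Bigr)\Bigl(\mathbf 1_{S_l}(b)-\frac lq\Bigr).
$$
This is the Hamiltonian of a vector spin glass. Let
$$
P_*=\lim_{K\to\infty}K^{-3/2}E\max_{s\in\{\pm1\}^K}\sum_{a<b}J_{ab}s_as_b
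$$
be the ground-state constant of the Sherrington–Kirkpatrick model. The limit exists (Guerra and Toninelli, 2002), is positive (Aizenman, Lebowitz and Ruelle, 1987), and is numerically about $0.763$.

**Theorem 3.3 (Limit of the extreme codings).** *The limits*
$$
\gamma_q=\lim_{r\to\infty}\frac{E\max_{\sigma\in\Sigma_r}H_r(\sigma)}{qr},\qquad c_*=6\lim_{q\to\infty}\gamma_q
$$
*exist, and $P_*/\sqrt2\le c_*\le\sqrt{7/6}$. Suppose that $X\perp Y$ and that $Y$ is uniform on $k=k_n$ classes, with $k\to\infty$ and $k/n\to0$. Then*
$$
\sqrt{n/k}\,\max_\pi\xi_n^\pi\xrightarrow{p}c_*,\qquad
\sqrt{n/k}\,\min_\pi\xi_n^\pi\xrightarrow{p}-c_* .
$$

Appendix A.5 contains the proof. The bounds on $c_*$ are approximately $0.54$ and $1.08$.

## 4. Discussion

The coefficient $\xi'$ can be read as Chatterjee's coefficient with the arbitrary coding averaged out. In the regime of Corollary 3.2, averaging retains a null scale of at most $n^{-1/2}$, whereas maximizing over codings does not.

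Lemma 2.1 involves only the marginal distribution of $Y$. The averaging formula therefore holds equally for multivariate predictors, and for tables $m$ formed from nearest-neighbor pairs.

Some points remain open. We have not determined the value of $c_*$ or optimized the constants in Theorems 2.3, 2.4 and 3.1. The results of Section 3 concern independence only, and the sampling distribution of the range under dependence remains to be studied.

## Appendix A. Proofs

Lay out the classes in the order $\pi$ as adjacent intervals of lengths $p_j$. Then $d_\pi(a,b)$ is the distance between their right endpoints. Let $\bar\pi=k+1-\pi$ be the reversed coding. The average $\bar d_\pi=(d_\pi+d_{\bar\pi})/2$ is the distance between midpoints.

The elementary symmetric polynomials of $p$ are $e_2=(1-B)/2$ and $e_3=(1-3B+2\rho)/6$. Expanding the definition of $Z_\pi$ gives
$$
Z_\pi=2\sum_cp_c\,p(U_c)\{1-p(U_c)\}=2e_3+2\sum_{\pi(a)<\pi(c)}p_ap_c^2 .
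$$
Since $\rho\le B\le p_*$, it follows that
$$
Z_\pi+Z_{\bar\pi}=\tfrac23(1-\rho),\qquad |Z_\pi-\tfrac13|\le p_* . \tag{2}
$$

Suppose that a row is built by attaching each new class $b$ on the left ($s_b=-1$) or on the right ($s_b=1$). Let $L_b$ be the length of the row once $b$ is attached. Just before this step, let $x_{a,b}$ be the signed distance from the center of the row to the midpoint of an earlier class $a$. Later steps do not change the distance between $a$ and $b$, so
$$
\bar d_\pi(a,b)=\tfrac12L_b-s_bx_{a,b},\qquad \sum_{a\text{ earlier than }b}p_ax_{a,b}=0 . \tag{3}
$$

### A.1. Proofs of Lemma 2.1 and Theorem 2.2

The initial unordered pair $I=\{i,j\}$ has probability $p_ip_j/e_2$, and its orientation is a fair coin toss. Flipping all coins reverses $\Pi$, so $E\,d_\Pi=E\,\bar d_\Pi$. Averaging (3) over the coin of the later of $a$ and $b$ gives
$$
E\,d_\Pi(a,b)=\frac12\Bigl\{1-\sum_{c\ne a,b}p_c\,P(c\text{ is attached after both }a\text{ and }b)\Bigr\}.
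$$

Given $I$, the probability in the sum is zero if $c\in I$. Otherwise it is $1/(3-|I\cap\{a,b\}|)$. The sum therefore equals
$$
\frac1{e_2}\sum_{I}\ \sum_{c\notin I\cup\{a,b\}}\frac{\prod_{j\in I\cup\{c\}}p_j}{3-|I\cap\{a,b\}|}.
$$
Each three-element set $T$ arises as $I\cup\{c\}$ once for every $c\in T\setminus\{a,b\}$. There are $3-|T\cap\{a,b\}|$ such choices, and for each of them $I\cap\{a,b\}=T\cap\{a,b\}$. Hence the sum is $e_3/e_2$, and
$$
E\,d_\Pi(a,b)=\frac12\Bigl(1-\frac{e_3}{e_2}\Bigr)=\frac{1-\rho}{3(1-B)} .
$$
This proves the lemma.

To compute $P(\Pi=\pi)$, suppose that the initial pair ends in positions $i$ and $i+1$. The other classes can be attached in $\binom{k-2}{i-1}$ ways that produce $\pi$, each with probability $1/\{2^{k-2}(k-2)!\}$. Summing over $i$ shows that
$$
\omega_\pi(p)=\frac{3Z_\pi\,P(\Pi=\pi)}{1-\rho}.
$$
The lemma and $\langle m^0,\mathbf 1\rangle=1-B$ give $E Z_\Pi=(1-\rho)/3$, so the weights sum to one. Finally, by (1),
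$$
\sum_\pi\omega_\pi(1-\xi^\pi)=\frac{3\langle m,E\,d_\Pi\rangle}{1-\rho}=\frac{\langle m,\mathbf 1\rangle}{1-B}=1-\xi' .
$$
No property of $m$ was used, so the sample identity follows as well. ∎

### A.2. Proof of Theorem 2.3

**(i) Characterization.** If $d_w=\sum_\pi\lambda_\pi d_\pi$ with $\lambda_\pi\ge0$, then $\xi^w$ is the average of the $\xi^\pi$ with weights proportional to $\lambda_\pi Z_\pi$.

Otherwise, Farkas' lemma gives an array $h$ with $\langle h,d_w\rangle<0$ and $\langle h,d_\pi\rangle\ge0$ for all $\pi$. After adding a positive multiple of $m^0$, we may assume that $\langle h,d_w\rangle=0$ and $\langle h,d_\pi\rangle>0$ for all $\pi$. Put $m=\eta(m^0+\varepsilon h)$, where $\varepsilon,\eta>0$ are small enough that all entries are positive and $\sum_{b\ne a}m_{ab}\le p_a$ for all $a$.

This table comes from a joint distribution with marginal $p$. For each pair $a<b$, give $X$ a value of probability $2m_{ab}$ at which $Y$ is uniform on $\{a,b\}$. For each $a$, give $X$ a further value of probability $p_a-\sum_{b\ne a}m_{ab}$ at which $Y=a$. For this distribution, $\xi^w=1-\eta>\xi^\pi$ for every $\pi$, so $w$ is not internal.

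**(ii) Near constancy.** By (i), we may rescale $w$ so that $w_a+w_b=E|u_a-u_b|$ for $a\ne b$. Here $u_a\in[0,1]$ is the right endpoint of class $a$ under some random coding. In particular, $w_a\le1$. Put
$$
\bar w=E(w_Y),\qquad V=\operatorname{Var}(w_Y),\qquad f_a=p_a(w_a-\bar w),\qquad \Phi(t)=\sum_{a:u_a\le t}f_a .
$$
Since $\sum_af_a=0$,
$$
E\int_0^1\Phi(t)^2\,dt=-\frac12\sum_{a,b}f_af_bE|u_a-u_b|=\sum_aw_af_a^2\le p_*V .
$$
The function $\psi(t)=\sum_bp_b|t-u_b|$ is 1-Lipschitz, and $\sum_af_a\psi(u_a)=-\int_0^1\Phi\psi'$. Therefore
$$
\sqrt{p_*V}\ge E\sum_af_a\psi(u_a)=\sum_{a\ne b}f_ap_b(w_a+w_b)=V-2\sum_af_ap_aw_a\ge V-2p_*\sqrt V .
$$
Thus $\sqrt V\le\sqrt{p_*}+2p_*\le2\sqrt{p_*}$. By (2), we also have
$$
2\bar w\ge\sum_{a\ne b}p_ap_b(w_a+w_b)\ge\min_\pi Z_\pi\ge\tfrac1{12}.
$$
Combining the two bounds proves the claim.

**(iii) Power weights.** The case $\gamma=0$ is Theorem 2.2. For $\gamma\ne0$, take $\ell$ classes of probability $1/(2\ell)$ and $2\ell$ classes of probability $1/(4\ell)$. The coefficient of variation of $w_Y$ is $|2^\gamma-1|/(2^\gamma+1)$ for every $\ell$, which violates (ii) for large $\ell$. ∎

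### A.3. Proof of Theorem 2.4

Let $\mu=m-(1-\xi')m^0$, so that $\langle\mu,d\rangle=\langle m^0,d\rangle\{\xi'-\Xi(d)\}$. In particular,
$$
\langle\mu,\mathbf 1\rangle=0,\qquad \max_S|\langle\mu,\delta_S\rangle|=2D .
$$

**Upper bound.** Since $d_\pi$ is a convex combination of the $\delta_S$, we have $|\xi^\pi-\xi'|\le2D/Z_\pi$. The classes $c$ with $1-p(U_c)\ge1/9$ form a final segment of the coding, of mass $t\ge1-1/9-2/3=2/9$. On this segment, $\sum_cp_cp(U_c)\ge t^2/2$. Hence $Z_\pi\ge t^2/9\ge4/729$, which gives $\Delta\le729D$.

**Lower bound.** Let $\Lambda=\max_\pi|\langle\mu,\bar d_\pi\rangle|$. By (2) and Theorem 2.2, $\Lambda\le\Delta/3$. For disjoint sets, write $\mu(S,T)=\sum_{a\in S,b\in T}\mu_{ab}$. We first show that, for pairwise disjoint $S,S',T$,
$$
|p(S)\mu(T,S')-p(S')\mu(T,S)|\le2\Lambda . \tag{4}
$$

Let $R$ contain the remaining classes. Arrange $S\cup S'$ as one block, with $S$ to the left of $S'$. Let $y_a$ be the signed distance from the center of the block to the midpoint of $a$. Reversing the block in the arrangements $(T,\text{block},R)$ and $(\text{block},T,R)$ decreases $\langle\mu,\bar d\rangle$ by, respectively,
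$$
2\sum_ay_a\{\mu(a,T)-\mu(a,R)\}\quad\text{and}\quad2\sum_ay_a\{-\mu(a,T)-\mu(a,R)\}.
$$
Both are at most $2\Lambda$ in absolute value, so $|\sum_ay_a\mu(a,T)|\le\Lambda$. Now average over reversing the internal orders of $S$ and $S'$. This replaces $y_a$ by $-p(S')/2$ on $S$ and by $p(S)/2$ on $S'$, and proves (4).

Since $p_*\le2/3$, there is a set $G$ with $1/3\le p(G)\le2/3$. Choose $\lambda$ so that $\nu=\mu-\lambda m^0$ satisfies $\nu(G,G^c)=0$. The left side of (4) vanishes for $m^0$, so (4) also holds for $\nu$. For $S\subset G$, applying it to the triple $(S,G\setminus S,G^c)$ gives $|\nu(S,G^c)|\le6\Lambda$.

Next let $S'$ be disjoint from $S$ and contained in $G$ or in $G^c$. Apply (4) to $(S',G^c,S)$ in the first case and to $(S',G^c\setminus S',S)$ in the second. In both cases,
$$
|p(G^c)\nu(S,S')-p(S')\nu(S,G^c)|\le2\Lambda ,
$$
so $|\nu(S,S')|\le18\Lambda$. The same argument applies with $G$ and $G^c$ exchanged.

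Splitting an arbitrary set $S$ and its complement along $G$ now gives $|\langle\nu,\delta_S\rangle|\le72\Lambda$. Averaging over a uniformly random $S$ yields
$$
|\lambda|(1-B)=|\langle\nu,\mathbf 1\rangle|\le144\Lambda .
$$
Since $\langle m^0,\delta_S\rangle\le1-B$, we conclude that $2D\le216\Lambda\le72\Delta$. The argument applies to any table $m$, and hence to the sample version. ∎

### A.4. Proofs of Theorem 3.1 and Corollary 3.2

All expectations are conditional on $N$, and all arrays are sample versions. Put $h=m-m^0$. Since $EC_{ab}=2N_aN_b/n$, we have $Eh=0$. Moreover,
$$
Z_\pi\xi_n^\pi=-\langle h,d_\pi\rangle ,
$$
and $Z_\pi>1/4$ by (2).

**Means and variances.** The last display gives $E\xi_n^\pi=0$. Transposing two positions changes at most four adjacent pairs, and hence changes each $\xi_n^\pi$ by at most $16/n$. The same is true of their maximum, their minimum and their average $\tilde\xi_n'$. The martingale that reveals the labels one at a time thus has increments bounded by $16/n$, so the variances are at most $256/n$.

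**Upper bound.** Let
$$
K(S)=\sum_{i<n}|\mathbf 1_S(Y_{(i)})-\mathbf 1_S(Y_{(i+1)})| .
$$
Since $d_\pi$ is a convex combination of the $\delta_S$,
$$
\max_\pi|\xi_n^\pi|\le\frac4n\max_S|K(S)-EK(S)| .
$$

Draw $Y_1^*,\dots,Y_n^*$ independently from $\hat p$, and define $K^*(S)$ from this sequence. From each overrepresented class, delete a uniformly chosen set of surplus entries. Refill the empty positions with the missing labels in uniformly random order. The result is exchangeable with counts $N$, so it has the law of the sorted labels. The expected number of changed entries is at most $\frac12\sum_j\sqrt{N_j}$. Under this coupling,
$$
E\max_S|K(S)-K^*(S)|\le\sum_j\sqrt{N_j},\qquad |EK(S)-EK^*(S)|\le\tfrac12 .
$$

Split $K^*(S)$ into its odd and even terms. Each part is a sum of at most $n/2$ independent terms. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor 2. With independent signs $\varepsilon_i$, the expected maximal deviation of either part is therefore at most
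$$
4E\max_S\Bigl|\sum_i\varepsilon_i\{\mathbf 1_S(Y_i^*)-\mathbf 1_S(Y_{i+1}^*)\}\Bigr|
\le4\sum_j\sqrt{\tfrac n2\cdot2\hat p_j}=4\sum_j\sqrt{N_j}.
$$
Altogether, $E\max_S|K(S)-EK(S)|\le10\sum_j\sqrt{N_j}$, as required.

**Lower bound.** We use a sequential greedy rule of the kind applied to spin glasses by Aizenman, Lebowitz and Ruelle (1987). Partition the classes into groups of mass in $[1/20,1/10)$ and at most one leftover group of smaller mass. There are at most 20 groups. Let $G_3$ be a group with the largest value of $\sum\sqrt{N_j}$. Let $G_2$ and $G_4$ be two other groups of mass at least $1/20$, and let $G_1$ contain all remaining classes.

Number the classes in the order $G_1,G_2,G_3,G_4$, and attach them in this order. Define
$$
\Lambda_b=\sum_{a<b}C_{ab}x_{a,b},
$$
and choose $s_b=1$ if $\Lambda_b\ge0$ and $s_b=-1$ otherwise. By (3), the resulting coding satisfies
$$
-\langle h,\bar d_\pi\rangle=-\frac12\sum_bL_b\sum_{a<b}h_{ab}+\frac1n\sum_b|\Lambda_b| .
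$$
The first term has mean zero because the $L_b$ are fixed. By (2), the left side divided by the constant $(Z_\pi+Z_{\bar\pi})/2\le1/3$ is a weighted average of $\xi_n^\pi$ and $\xi_n^{\bar\pi}$. Hence
$$
E\max_\pi\xi_n^\pi\ge\frac3n\sum_bE|\Lambda_b| . \tag{5}
$$

Fix $b\in G_3$, and reveal the positions of classes $1,\dots,b-1$ in the sorted sample. This determines all $x_{a,b}$. Call the other positions vacant. Their number $v$ is at least $N_b+n/20\ge2N_b$. For a vacant position $i$, let $z_i$ be the sum of $x_{a,b}$ over the labels $a$ at its nonvacant neighbors. Then $\Lambda_b$ is the sum of $z_i$ over a uniformly random set of $N_b$ vacant positions.

Generate this set by drawing $N_b$ disjoint pairs of vacant positions and choosing one member of each pair by a fair coin. Given the pairs, $\Lambda_b$ is a constant plus a symmetric Rademacher sum, and removing the constant cannot increase its mean absolute value. Khintchine's inequality in the form $E|\sum\varepsilon_it_i|\ge\|t\|_2/\sqrt2$ (Szarek, 1976), followed by the Cauchy–Schwarz inequality, gives
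$$
E|\Lambda_b|\ge\sqrt{N_b/8}\;E|z_I-z_{I'}| ,
$$
where $I,I'$ are distinct uniformly chosen vacant positions.

Consider a class $a\in G_2$ just before $b$ is attached. On one side of its midpoint lies all of $G_1$, of mass at least $7/10$. On the other side lies mass at most $2/10$. Thus $|x_{a,b}|\ge1/4$, whatever the earlier greedy choices were.

Consequently, $|z_I-z_{I'}|\ge1/4$ whenever $I-1$, $I+1$ and $I'+1$ are vacant and $I'-1$ carries a label from $G_2$. There are $(n-4)(n-5)$ ordered pairs of interior positions at distance at least 3. If $G_2$ contains $f\ge n/20$ observations, summing over these pairs shows that this event has probability at least
$$
\frac{(v-2)(v-3)(v-4)f}{n(n-1)(n-2)(n-3)}\ge\frac1{20\cdot40^3}.
$$
Here we used $v-4\ge n/20-3\ge n/40$. Since $\sum_{b\in G_3}\sqrt{N_b}\ge nR_n/20$, inequality (5) proves the lower bound. Choosing the opposite sign at every step proves it for the minimum.

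**Proof of Corollary 3.2.** We have
$$
\sqrt n\,R_n=\sum_j\sqrt{\hat p_j}\ge(\max_j\hat p_j)^{-1/2}\to\infty .
$$
The mean and variance bounds give $\sqrt n\max_\pi\xi_n^\pi\to\infty$ in probability. By Chebyshev's inequality, the critical value for every coding is at most $16/\sqrt{\alpha n}$. This proves the first claim. The second follows from the same bounds and $k/n\le R_n\le\sqrt{k/n}$. ∎

### A.5. Proof of Theorem 3.3

Below, $C$ denotes an absolute constant and $\epsilon=\sqrt{k/n}$. The sorted labels are i.i.d. uniform on $[k]$. We retain unobserved classes, since they do not affect any $\xi_n^\pi$.

**(i) Existence of $\gamma_q$.** The covariance of $H_r$ is $qr\,\Gamma$, where
$$
\Gamma(\sigma,\sigma')=\frac1{q^2}\sum_{l,l'}\Bigl(\frac{|S_l\cap S'_{l'}|}{qr}-\frac{ll'}{q^2}\Bigr)^2 .
$$
The value $\Gamma(\sigma,\sigma)$ depends only on $q$. We use the superadditivity argument of Guerra and Toninelli (2002). Restrict $H_{r_1+r_2}$ to disjoint unions of a chain in $\Sigma_{r_1}$ and a chain in $\Sigma_{r_2}$. By convexity of the square, its covariance is at most that of the sum of independent copies of $H_{r_1}$ and $H_{r_2}$, and the variances agree. Slepian's lemma shows that $E\max H_r$ is superadditive in $r$, so $\gamma_q$ exists.

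Let $\mathcal H(t)=-t\log t-(1-t)\log(1-t)$. There are at most $e^{qr\mathcal H(l/q)}$ choices for $S_l$. The Gaussian maximal inequality, applied separately for each $l$, gives
$$
\gamma_q\le\frac1q\sum_{l<q}\frac lq\Bigl(1-\frac lq\Bigr)\sqrt{2\mathcal H(l/q)} . \tag{6}
$$

**(ii) Reduction to chains.** Define
$$
Q(S,T)=\frac1n\sum_{i<n}\Bigl(\mathbf 1_S(Y_{(i)})-\frac{|S|}k\Bigr)\Bigl(\mathbf 1_T(Y_{(i+1)})-\frac{|T|}k\Bigr).
$$
The summands are centered and bounded by 1, with variance at most $\min(|S|,|T|)/k$. Apply Bernstein's inequality to the odd and even terms, with a union bound over at most $4^k$ pairs of sets. For $0<\eta\le1$, this gives
$$
E\max_{\min(|S|,|T|)\le\eta k}|Q(S,T)|\le C(\sqrt\eta\,\epsilon+\epsilon^2). \tag{7}
$$

Expanding $|x-y|=x+y-2xy$ for indicators shows that, uniformly in $\pi$,
$$
Z_\pi\xi_n^\pi=2\sum_c\hat p_c\Bigl\{Q(U_c,U_c)-\Bigl(\hat p(U_c)-\frac{|U_c|}k\Bigr)^2\Bigr\}+O(1/n).
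$$
We have $\sum_j|\hat p_j-1/k|=O_p(\epsilon)$, so $Z_\pi\to1/3$ uniformly in probability by (2). Together with (7) for $\eta=1$, this yields
$$
\max_\pi\Bigl|\xi_n^\pi-\frac6k\sum_cQ(U_c,U_c)\Bigr|=o_p(\epsilon).
$$

Fix $q$ and put $r=\lfloor k/q\rfloor$. Associate with $\pi$ the chain $\sigma(\pi)$ in which $S_l$ consists of the $lr$ highest-coded classes of $[qr]$. Every chain in $\Sigma_r$ arises in this way. Set $S_q=[k]$, so that $Q(S_q,S_q)=0$.

If $(l-1)k/q<|U_c|\le lk/q$, then $U_c$ and $S_l$ differ in at most $k/q+2q$ elements. For each $l$, there are $k/q+O(1)$ such classes $c$. Since $Q$ is bilinear in the indicators, (7) with $\eta=2/q$ gives
$$
\max_\pi\Bigl|\xi_n^\pi-\frac6n\sum_{i<n}V_i(\sigma(\pi))\Bigr|\le\epsilon\,\zeta_{n,q}+o_p(\epsilon),\qquad
\limsup_nE\zeta_{n,q}\le\frac C{\sqrt q}, \tag{8}
$$
for some $\zeta_{n,q}\ge0$, where
$$
V_i(\sigma)=\frac1q\sum_{l<q}\Bigl(\mathbf 1_{S_l}(Y_{(i)})-\frac{lr}k\Bigr)\Bigl(\mathbf 1_{S_l}(Y_{(i+1)})-\frac{lr}k\Bigr).
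$$

**(iii) Gaussian comparison.** The vectors $V_i$, indexed by $\Sigma_r$, are centered, 1-dependent and bounded by 1 in each coordinate. Adjacent vectors are uncorrelated because $E[V_i\mid Y_{(i+1)}]=0$. Entrywise, $\operatorname{Cov}(V_i)=\Gamma+O(q/k)$.

We use Slepian–Stein interpolation as in Chernozhukov, Chetverikov and Kato (2013). The function $F(y)=\beta^{-1}\log\sum_\sigma e^{\beta y_\sigma}$ satisfies
$$
0\le F(y)-\max_\sigma y_\sigma\le\frac{k\log q}\beta .
$$
The sums of the absolute values of its second and third partial derivatives are at most $2\beta$ and $6\beta^2$. Let $\mathcal G=\sqrt{(n-1)/(qr)}\,H_r$ be independent of the labels, and put $W_t=\sqrt t\sum_iV_i+\sqrt{1-t}\,\mathcal G$. Gaussian integration by parts gives
$$
\frac d{dt}EF(W_t)=\frac1{2\sqrt t}\sum_iE[V_i^\top\nabla F(W_t)]-\frac{n-1}2\operatorname{tr}\{\Gamma\,E\nabla^2F(W_t)\}.
$$

For each $i$, expand $\nabla F$ around the vector obtained by deleting $V_{i-1},V_i,V_{i+1}$ from $W_t$. That vector is independent of $V_i$, so the zeroth-order term has mean zero. In the Hessian, also delete $V_{i\pm2}$. This makes it independent of $(V_{i-1},V_i,V_{i+1})$, so the expectation factors. Then restore all deleted terms. Each step costs $O(t\beta^2)$, and hence
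$$
E[V_i^\top\nabla F(W_t)]=\sqrt t\,\operatorname{tr}\{\operatorname{Cov}(V_i)\,E\nabla^2F(W_t)\}+O(t\beta^2).
$$
Integrating over $t$, we obtain
$$
\Bigl|E\max_\sigma\sum_iV_i(\sigma)-E\max_\sigma\mathcal G(\sigma)\Bigr|\le Cn\Bigl(\beta^2+\frac{\beta q}k\Bigr)+\frac{k\log q}\beta .
$$

Take $\beta=b\epsilon$ and divide by $\sqrt{nk}$. Let $n\to\infty$ and then $b\to\infty$, so that the right side tends to zero. The Efron–Stein inequality gives $\operatorname{Var}(\max_\sigma\sum_iV_i)=O(n)$. Therefore
$$
\frac1{\sqrt{nk}}\max_\sigma\sum_iV_i(\sigma)\xrightarrow{p}\gamma_q .
$$

By (8), $\epsilon^{-1}\max_\pi\xi_n^\pi$ is within $\zeta_{n,q}+o_p(1)$ of $6\gamma_q$ for every fixed $q$. Using this for two values $q,q'$ shows that $|\gamma_q-\gamma_{q'}|\le C(q^{-1/2}+q'^{-1/2})$. Thus $c_*$ exists, and Markov's inequality gives the claimed convergence. Replacing $V_i$ by $-V_i$ proves the statement for the minimum.

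**(iv) Bounds on $c_*$.** By (6) and Jensen's inequality,
$$
c_*\le\int_0^16t(1-t)\sqrt{2\mathcal H(t)}\,dt\le\Bigl\{12\int_0^1t(1-t)\mathcal H(t)\,dt\Bigr\}^{1/2}=\sqrt{7/6}.
$$

For the lower bound, let $q$ be even and $K=qr$. The expected maximum of $s^\top Js$ over $s\in\{\pm1\}^K$ is $(\sqrt2P_*+o(1))K^{3/2}$. By sign symmetry, the maximizer is uniformly distributed, so it can be balanced by flipping $O(\sqrt K)$ signs on average. Since $E\|J\|_{\rm op}^2=O(K)$, this costs $O(K^{5/4})$ in expectation. Let $s$ be the resulting balanced vector, and let $S=\{a:s_a=1\}$.

Choose a chain uniformly among those with $S_{q/2}=S$. For $t=l/q$, the vector $f=\mathbf 1_{S_l}-t$ has conditional mean $\min(t,1-t)\,s$. Its conditional covariance is a multiple, at most 1, of the centering matrix on $S$ or on $S^c$. The conditional mean of $f^\top Jf$ therefore differs from $\min(t,1-t)^2s^\top Js$ by at most $\sum_a|J_{aa}|+\|J\|_{\rm op}$, which has expectation $O(K)$. Hence
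$$
\gamma_q\ge\frac{\sqrt2P_*}q\sum_{l<q}\min\Bigl(\frac lq,1-\frac lq\Bigr)^2 .
$$
The right side tends to $\sqrt2P_*/12$, which gives $c_*\ge P_*/\sqrt2$. ∎
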